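# Two Lipschitz Constraints on a Reflexive Space with No Common Point of Linearization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability theorems for finitely many smooth constraints rest on linearization. One Lipschitz constraint on a Banach space with separable dual can still be linearized at a dense set of points, and so can finitely many, up to any prescribed relative error, on a superreflexive space. We show that this fails for two constraints on a reflexive space. Let $X$ be the $\ell_2$-sum of the spaces $\ell_{p_n}$, where $1<p_n\le 2$ and $\inf p_n=1$. We construct a mapping $F\colon X\to\mathbf R^2$ with Lipschitz constant at most $4$ that has no point of $\varepsilon$-Fréchet differentiability for any $\varepsilon<1/2000$. Thus two Lipschitz functions on a separable reflexive space need not have a common point of Fréchet differentiability, which answers a long-standing question in the negative. As an application, we obtain a globally metrically regular system of two equations on a reflexive space whose solution set has no first-order convex approximation, uniform on small balls, at any of its points.

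*Key words:* Lipschitz constraint system; directional metric regularity; linearization; Fréchet differentiability; reflexive space

*MSC2020 subject classification:* Primary: 46G05, 49J52; secondary: 49J53, 46B80, 90C31

---

## 1. Introduction

Let $X$ be a Banach space, let $Y=\mathbf R^l$, and let $Q\subset Y$ be closed and convex. Consider the constraint system

$$F(x)+y\in Q,\tag{1}$$

where $F\colon X\to Y$ is given and $y\in Y$ is a perturbation. Following Arutyunov and Izmailov [1, Definition 5.1], $F$ is *metrically regular at $\bar x\in F^{-1}(Q)$ with respect to $Q$ in a direction $\bar y$* if there are $c,\delta>0$ such that

$$\operatorname{dist}(x,F^{-1}(Q-y))\le c\,|F(x)+y-q|\tag{2}$$

for all $(x,y,q)\in X\times Y\times Q$ near $(\bar x,0,F(\bar x))$ with $q-F(x)-y\in\operatorname{cone}B_\delta(\bar y)$.

For smooth $F$, this property is characterized in [1] by a condition on $F'(\bar x)$. The proof combines linearization with Brouwer's theorem. Since $Y$ is finite dimensional, it does not need $X$ to be complete, so solutions can be found in any dense subspace. The authors of [1] expected their concept to be most useful for nonsmooth problems. The later general theory (Arutyunov et al. [2], Ioffe [6]) works in complete spaces; for approximate regularity without completeness, see Cibulka [5].

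To carry the argument of [1] over to a Lipschitz mapping, one needs points where the mapping can be linearized, at least approximately. We call $F$ *$\varepsilon$-Fréchet differentiable* at $x$ if there is $A\in\mathscr L(X,Y)$ such that

$$|F(x+h)-F(x)-Ah|\le\varepsilon\|h\|\tag{3}$$

for all sufficiently small $h$. As we recall in §5, at such a point (2) makes the linearized system regular, and Brouwer's theorem again yields solutions in every dense subspace. The question is whether such points exist. For separable $X$, the natural assumption is that $X^*$ is separable, which is also the usual setting of generalized differentiation (Mordukhovich [11]).

For $l=1$, Preiss [12] proved that this assumption gives a dense set of points of Fréchet differentiability. For $l\ge2$, all positive results need more.

- Points of $\varepsilon$-Fréchet differentiability exist for every $\varepsilon>0$ if $X$ is superreflexive (Lindenstrauss and Preiss [8]) or, more generally, asymptotically uniformly smooth (Johnson et al. [7]).
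- Points of Fréchet differentiability exist in $c_0$ and in some other special spaces (Lindenstrauss and Preiss [9]).
- They also exist under a smoothness condition depending on $l$, which covers Hilbert spaces when $l=2$ (Lindenstrauss et al. [10]).

It is a well-known question, recorded in [9, 10], whether countably many Lipschitz functions on a space with separable dual always have a common point of Fréchet differentiability. As far as we know, it was open even for two functions, for reflexive spaces, and with (3) in place of differentiability.

In this paper, we give a negative answer in all three respects. Define

$$\omega_F(x)=\limsup_{\rho\to0+}\ \frac1\rho\ \inf_{\mathcal A}\ \sup_{\xi\in B_\rho(x)}|F(\xi)-\mathcal A(\xi)|,$$

where $\mathcal A$ ranges over all affine mappings. Clearly, (3) implies $\omega_F(x)\le\varepsilon$. Our space is

$$X=\Bigl(\bigoplus_{n\ge1}\ell_{p_n}\Bigr)_{\ell_2},\qquad 1<p_n\le2,\tag{4}$$

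which is separable and reflexive. Theorem 4.1 states that if $\inf p_n=1$, then some $4$-Lipschitz mapping $F\colon X\to\mathbf R^2$ satisfies $\omega_F(x)\ge1/2000$ at every $x\in X$. By [12] and [8], neither the number of constraints nor the condition $\inf p_n=1$ can be relaxed.

The closest earlier constructions are those of Preiss and Tišer [13] and of [10, Chapter 14]. They show that the multidimensional mean value estimate can fail for Fréchet derivatives on $\ell_p$. We borrow from them the general plan of adding many small bumps, far out along the basis, with a finite-dimensional vector field that offsets their cost. Their mappings do have points of $\varepsilon$-Fréchet differentiability, by [8].

Two ingredients allow us to remove all such points. The first is a family of planar mappings that decrease area at a much higher rate than they increase length. The second is a rule that turns the lost area into room for new bumps in the next summand of (4), so that the Lipschitz constant stays bounded.

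Two limitations should be stated. Our theorem says nothing about three Lipschitz functions on a Hilbert space. It also does not decide whether solvability in dense subspaces (Corollary 5.1) holds on all reflexive spaces for every $l$. It shows that points of linearization, on which the proof of that corollary relies, need not exist there.

The paper is arranged as follows. Section 2 contains three auxiliary lemmas. In §3, we introduce a bounded class of operators and prove that a smooth mapping with derivatives near this class can be bent without leaving a slightly larger neighborhood of it. Section 4 contains the main theorem, and §5 returns to constraint systems.

We use the following notation. The Euclidean norm is $|\cdot|$, and $B_\rho(x)$ is a closed ball. For symmetric matrices, $S\preceq S'$ means that $S'-S$ is positive semidefinite. For $v\in\mathbf R^2$ and $\zeta\in X^*$, the operator $v\otimes\zeta$ maps $h$ to $\langle\zeta,h\rangle v$. We write $t_+=\max\{t,0\}$ and

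$$D_hF(x)=F(x+h)+F(x-h)-2F(x).$$

In the space (4), $e_{n,j}$, $j\ge1$, is the standard basis of the $n$th summand, and $\Pi_N$ is the projection onto the first $N$ summands. The exponent conjugate to $p_n$ is $q_n$, so $X^*$ is the $\ell_2$-sum of the spaces $\ell_{q_n}$.

## 2. Auxiliary lemmas

For $n\ge1$, set

$$\delta_n=2^{-n-1},\qquad \kappa_n=(n+4)^{-2},\qquad \alpha_n=\tfrac12\kappa_n\delta_n .$$

In this section and the next, $X$ is the space (4), and we assume that

$$q_n\ge2/\alpha_n\qquad\forall\,n.\tag{5}$$

The first lemma describes the shape of our bumps. For $u\in\mathbf R^2$, let $w(u)=(1+|u|^2)^{1/2}$. For $n\ge1$ and a unit vector $a\in\mathbf R^2$, define

$$\Phi_{n,a}(u)=w(u)^{-\alpha_n}\Bigl(a-\delta_n\frac{u}{w(u)}\Bigr),\qquad g_n(u)=\delta_n\,w(u)^{-1-\alpha_n}.\tag{6}$$

Then $\Phi_{n,a}(0)=a$, $|\Phi_{n,a}|\le2$, and $0<g_n\le\delta_n$. The first two derivatives of $\Phi_{n,a}$ are bounded uniformly in $a$, and $g_n$ is Lipschitz.

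**LEMMA 2.1.** *Let $u\in\mathbf R^2$ and $s\in[0,1]$. Set $M=I+s\Phi_{n,a}'(u)$ and $t=s\,g_n(u)$. Then*

$$\|M\|\le1+\kappa_nt,\qquad \|M-I\|\le2\delta_n,\qquad(\det M)^2\le e^{-t}.\tag{7}$$

PROOF. We omit the index $n$. The derivative of $u/w$ is $H/w$, where $H=I-uu^{T}/w^2$ is symmetric with eigenvalues $1$ and $w^{-2}$. The gradient of $w^{-\alpha}$ has norm at most $\alpha w^{-1-\alpha}$. Therefore

$$M=I-tH+E,\qquad \|E\|\le2s\alpha w^{-1-\alpha}=\kappa t .$$

This gives $\|M-I\|\le(1+\kappa)t\le2\delta$. The singular values of $I-tH$ are $1-t$ and $1-tw^{-2}\le1$. Hence the singular values of $M$ are at most $1-t+\kappa t$ and $1+\kappa t$, respectively. This proves the first inequality in (7), and it shows that $|\det M|\le e^{-(1-2\kappa)t}\le e^{-t/2}$. □

This is where two equations are needed. The eigenvalue $1$ of $H$ belongs to the direction orthogonal to $u$, and there is no such direction on the line.

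For a positive definite $2\times2$ matrix $S$, define a norm on $\mathbf R^2$ by

$$|v|_S=\sup_{\lambda\ne0}\frac{\langle\lambda,v\rangle}{\langle S\lambda,\lambda\rangle^{1/2}} .$$

**LEMMA 2.2.** *Let $S$ and $\widetilde S$ be positive definite, and let $v\in\mathbf R^2$.*

(i) *If $LSL^T\preceq\widetilde S$, then $|Lv|_{\widetilde S}\le|v|_S$.*

(ii) *If $S\succeq\delta^2I$ with $\delta>0$, then $|v|_S\le|v|/\delta$. If $S\succeq\frac12vv^T$, then $|v|_S\le\sqrt2$.*

PROOF. For every $\lambda$,

$$\langle\lambda,Lv\rangle\le|v|_S\langle SL^T\lambda,L^T\lambda\rangle^{1/2}\le|v|_S\langle\widetilde S\lambda,\lambda\rangle^{1/2},$$

which is (i). Assertion (ii) is immediate from the definition. □

The last lemma provides cutoff functions. The space $X$ need not be uniformly smooth, so we work with finitely many summands at a time.

**LEMMA 2.3.** *For each $N$, the function $\psi(z)=(1-\|z\|^2)_+^2$ on $\Pi_NX$ is Fréchet differentiable, its derivative is uniformly continuous, and*

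$$\|\psi'(z)\|\le4\sqrt{\psi(z)}.\tag{8}$$

PROOF. Each $\ell_{p_n}$ is uniformly smooth. Hence $\|z\|^2$, a finite sum of squares of such norms, has a derivative that is uniformly continuous on bounded sets. The norm of this derivative is $2\|z\|$. It remains to apply the chain rule and to note that $\psi$ vanishes outside the unit ball. □

## 3. Basic perturbation theorem

We first specify the operators that will be allowed as derivatives, up to a scalar factor and a small error.

**DEFINITION 3.1.** A pair $(B,\tau)\in\mathscr L(X,\mathbf R^2)\times[1,\infty)$ is *admissible* if there are symmetric $2\times2$ matrices $0\preceq P_1\preceq P_2\preceq\dots\preceq I$ with the following properties:

(A1) $P_n=I$ for all $n>\tau+3$.

(A2) $\det P_n\le e^{\,n-\tau-2}$ for all $n$.

(A3) For all $n$, with $S_n=P_{n+6}-P_n+\delta_n^2I$,

$$\sum_{j\ge1}|Be_{n,j}|_{S_n}^{q_n}\le\min\Bigl\{1,\frac{(\tau-n)_+}{3}\Bigr\}.$$

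The number $\tau$ is a clock that records how much area has been lost. The ellipse defined by $S_n$ is the room assigned to the $n$th summand. New bumps use that summand while the clock is between $n$ and $n+2$.

**LEMMA 3.1.** *If $(B,\tau)$ is admissible, then $\|B\|\le3$.*

PROOF. Let $|\lambda|=1$. By (A3), the sequence $(\langle\lambda,Be_{n,j}\rangle)_j$ has $\ell_{q_n}$-norm at most $\langle S_n\lambda,\lambda\rangle^{1/2}$. By (A1),

$$\sum_{n\ge1}S_n=\sum_{n=1}^6(I-P_n)+\sum_{n\ge1}\delta_n^2I\preceq7I .$$

Thus $\|B^*\lambda\|^2\le7$. □

The slight expansion allowed by (7) will be absorbed by the increasing function

$$C(\tau)=\frac{\tau}{\tau+1},$$

which satisfies $\frac12\le C(\tau)<1$ for $\tau\ge1$.

**LEMMA 3.2.** *Let $(B,\tau)$ be admissible, with $\tau\in[m,m+2]$ for an integer $m\ge1$. Then there is a unit vector $a\in\mathbf R^2$ with the following property.*

*Let $u\in\mathbf R^2$ and $s\in[0,1]$. Let $\zeta\in X^*$ satisfy $\|\zeta\|\le\sqrt s/25$ and be supported on those coordinates $(m,j)$ for which $Be_{m,j}=0$. Set*

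$$t=s\,g_m(u),\qquad L=\frac{C(\tau)}{C(\tau+t)}\bigl(I+s\Phi_{m,a}'(u)\bigr),\qquad \widetilde B=LB+\frac{\Phi_{m,a}(u)\otimes\zeta}{C(\tau+t)}.\tag{9}$$

*Then $\|L\|\le1$, and $(\widetilde B,\tau+t)$ is admissible.*

PROOF. Fix matrices $P_n$ as in Definition 3.1, and write $\delta,\kappa,\alpha,q$ for $\delta_m,\kappa_m,\alpha_m,q_m$.

By (A2), $\det P_m\le e^{-2}$, so the smaller eigenvalue of $P_m$ is less than $1/2$. Let $a$ be a corresponding unit eigenvector. By (A1), $P_{m+6}=I$. Hence $S_m\succeq I-P_m\succeq\frac12aa^T$, and

$$|a|_{S_m}\le\sqrt2.\tag{10}$$

Next, since $0\le t\le\delta\le1/4$,

$$\frac{C(\tau+t)}{C(\tau)}=1+\frac{t}{\tau(\tau+t+1)}\in[1+\kappa t,\ 1+t].$$

Let $M$ be the matrix of Lemma 2.1. By (7), we get $\|L\|\le1$, and then $\|M-L\|\le t\le\delta$. Thus

$$\|L\|\le1,\qquad\|L-I\|\le3\delta,\qquad(\det L)^2\le e^{-t}.\tag{11}$$

Define

$$\widetilde P_n=\begin{cases}LP_nL^T,&n\le\tau+3,\\ I,&n>\tau+3,\end{cases}\qquad \widetilde S_n=\widetilde P_{n+6}-\widetilde P_n+\delta_n^2I .$$

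Since $LL^T\preceq I$, the matrices $\widetilde P_n$ increase with $n$ and lie between $0$ and $I$. Condition (A1) for the clock $\tau+t$ is evident. Condition (A2) follows from (11) if $n\le\tau+3$. For larger $n$, its right-hand side exceeds $1$.

To verify (A3), observe that

$$LS_nL^T\preceq\widetilde S_n\qquad\forall\,n.\tag{12}$$

Indeed, if $n\le\tau+3$, then $\widetilde P_n=LP_nL^T$ and $\widetilde P_{n+6}\succeq LP_{n+6}L^T$. If $n>\tau+3$, then $S_n=\widetilde S_n=\delta_n^2I$. In both cases, (12) follows from $LL^T\preceq I$.

By (12) and Lemma 2.2(i),

$$|LBe_{n,j}|_{\widetilde S_n}\le|Be_{n,j}|_{S_n}\qquad\forall\,n,j.$$

This proves (A3) for $n\ne m$. For $n=m$, we must also count the coordinates carrying $\zeta$, on which $LB$ vanishes. By (10)–(12) and Lemma 2.2,

$$|a|_{\widetilde S_m}\le|La|_{\widetilde S_m}+\frac{|a-La|}{\delta}\le\sqrt2+3<5,\qquad \Bigl|\frac{\delta u}{w(u)}\Bigr|_{\widetilde S_m}\le1 .$$

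Hence $|\Phi_{m,a}(u)|_{\widetilde S_m}\le6w(u)^{-\alpha}$, and the new coordinates contribute at most

$$\Bigl(\frac{12}{25}\sqrt s\,w(u)^{-\alpha}\Bigr)^{q}\le2^{-q}\,s\,w(u)^{-2}\le\frac{\delta}{3}\,s\,w(u)^{-1-\alpha}=\frac t3 .$$

Here we used (5), which gives $q\ge2$, $\alpha q\ge2$, and $2^{-q}\le1/q\le\delta/3$. The whole sum is therefore at most $(\tau+t-m)/3$, and this number is at most $1$. □

**DEFINITION 3.2.** For an integer $N\ge1$ and $\eta\in[0,1/4]$, let $\mathcal K(N,\eta)$ be the set of pairs $(F,\theta)$, where $F\colon X\to\mathbf R^2$ and $\theta\colon X\to\mathbf R$, such that:

(K1) $F(x)$ and $\theta(x)$ depend only on $\Pi_Nx$.

(K2) $F$ is Fréchet differentiable, and both $F'$ and $\theta$ are uniformly continuous.

(K3) For each $x\in X$, there is an admissible pair $(B,\tau)$ with

$$\Bigl\|\frac{F'(x)}{C(\tau)}-B\Bigr\|\le\eta,\qquad|\tau-\theta(x)|\le\eta .$$

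The pair in (K3) is not required to depend continuously on $x$. By Lemma 3.1, every such $F$ is $4$-Lipschitz. Note also that $\mathcal K(N,\eta)\subset\mathcal K(N+1,\eta)$.

**THEOREM 3.1.** *Assume (5). Let $(F,\theta)\in\mathcal K(N,\eta)$, let $\eta<\tilde\eta\le1/4$, and let $1\le m\le N$. Then, for every sufficiently small $r>0$, there is $(\widetilde F,\tilde\theta)\in\mathcal K(N,\tilde\eta)$ with the following properties:*

(i) *$|\widetilde F-F|\le2r$ and $0\le\tilde\theta-\theta\le\delta_m$ on $X$.*

(ii) *For each $x$ in the set*

$$W=\{x\in X\mid m+\tfrac14\le\theta(x)\le m+\tfrac74\},$$

*there are $\xi,h\in X$ such that $\|\xi-x\|\le400r$, $\|h\|=100r$, and $|D_h\widetilde F(\xi)|\ge\frac32r$.*

PROOF. If $W$ is empty, keep $(F,\theta)$. Otherwise, set

$$\gamma=\min\Bigl\{\frac{\tilde\eta-\eta}5,\frac1{400}\Bigr\},\qquad R=\frac8\gamma .$$

By (K1) and (K2), for every sufficiently small $r>0$,

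$$\|\Pi_N(x-x')\|\le(R+300)r\ \Longrightarrow\ \|F'(x)-F'(x')\|\le\gamma,\quad|\theta(x)-\theta(x')|\le\gamma.\tag{13}$$

Fix such an $r$.

*Step 1: Placing the bumps.* Let $\{x^i\}\subset W$ be a sequence dense in $W$. For each $i$, take a pair $(B_i^0,\tau_i)$ given by (K3) at $x^i$. Then $\tau_i\in[m,m+2]$.

We choose indices $j_1<j_2<\cdots$, and write $T_i$ for the coordinate projection of $X$ onto the closed span of $\{e_{m,j}\mid j\ge j_i\}$. Each $j_i$ is taken so large that:

- $\|B_i^0T_i\|\le\gamma$;
- for every $k<i$, the coordinate $(m,j_i)$ of $x^i-x^k$ is at most $r$ in absolute value.

The first requirement can be met because $q_m<\infty$. Set $B_i=B_i^0(I-T_i)$. The pair $(B_i,\tau_i)$ is admissible, since we have only deleted terms in (A3), and

$$\Bigl\|\frac{F'(x^i)}{C(\tau_i)}-B_i\Bigr\|\le\eta+\gamma.\tag{14}$$

Let $a_i$ be the unit vector that Lemma 3.2 provides for $(B_i,\tau_i)$, and let $\Phi_i=\Phi_{m,a_i}$. Define

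$$\xi^i=x^i+300r\,e_{m,j_i},\qquad U_i=\{x\in X\mid\|T_i(x-\xi^i)\|\le100r\}.$$

Let $k<i$. The coordinate $(m,j_i)$ of $\xi^i-\xi^k$ is at least $299r$, and both $T_i$ and $T_k$ retain this coordinate. Consequently,

$$\|x-x'\|\ge99r\qquad\forall\,x\in U_i,\ x'\in U_k .\tag{15}$$

*Step 2: The new pair.* With $\psi$ from Lemma 2.3, set

$$\chi_i(x)=\psi\Bigl(\frac{T_i(x-\xi^i)}{100r}\Bigr),\qquad\beta_i(x)=\psi\Bigl(\frac{\Pi_N(x-\xi^i)}{Rr}\Bigr),$$

$$s_i=\beta_i\chi_i,\qquad u_i(x)=\frac{F(x)-F(\xi^i)}r,$$

and define

$$\widetilde F(x)=F(x)+r\sum_is_i(x)\,\Phi_i(u_i(x)),\qquad\tilde\theta(x)=\theta(x)+\sum_is_i(x)\,g_m(u_i(x)).\tag{16}$$

The $i$th terms vanish outside $U_i$. By (15), at most one index contributes on any ball of radius $r$. This gives (i), and (K1) is clear.

The terms of the first sum have bounded derivatives with a modulus of continuity independent of $i$. The terms of the second sum have a common Lipschitz constant. Together with (15), this proves (K2).

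*Step 3: Verification of* (K3). Suppose first that $s_i(x)=0$ for all $i$. Since $s_i\ge0$, we also have $s_i'(x)=0$. Hence $\widetilde F'(x)=F'(x)$ and $\tilde\theta(x)=\theta(x)$, and the old admissible pair at $x$ can be used.

Now suppose that $s=s_i(x)>0$, and let $u=u_i(x)$. As $\beta_i(x)>0$, we have $\|\Pi_N(x-x^i)\|\le(R+300)r$. By (13) and (14),

$$\Bigl\|\frac{F'(x)}{C(\tau_i)}-B_i\Bigr\|\le\eta+3\gamma,\qquad|\tau_i-\theta(x)|\le\eta+\gamma.\tag{17}$$

Differentiating (16), we obtain

$$\widetilde F'(x)=\bigl(I+s\Phi_i'(u)\bigr)F'(x)+\Phi_i(u)\otimes\zeta+E,$$

where

$$\zeta=r\beta_i(x)\chi_i'(x),\qquad E=r\chi_i(x)\,\Phi_i(u)\otimes\beta_i'(x).$$

By (8),

$$\|\zeta\|\le\frac{\beta_i(x)\sqrt{\chi_i(x)}}{25}\le\frac{\sqrt s}{25},\qquad\|E\|\le\frac8R=\gamma .$$

Moreover, $\zeta$ is supported on the coordinates $(m,j)$ with $j\ge j_i$, where $B_i$ vanishes. Thus Lemma 3.2 applies to $(B_i,\tau_i)$. With $t$, $L$, and $\widetilde B$ from (9), the pair $(\widetilde B,\tau_i+t)$ is admissible, and

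$$\frac{\widetilde F'(x)}{C(\tau_i+t)}-\widetilde B=L\Bigl(\frac{F'(x)}{C(\tau_i)}-B_i\Bigr)+\frac{E}{C(\tau_i+t)} .$$

Since $\|L\|\le1$, the right-hand side has norm at most $\eta+5\gamma\le\tilde\eta$. Also, $\tilde\theta(x)=\theta(x)+t$, so (17) gives $|\tau_i+t-\tilde\theta(x)|\le\tilde\eta$. This proves (K3).

*Step 4: Verification of* (ii). Given $x\in W$, choose $i$ with $\|x-x^i\|\le100r$. Set $\xi=\xi^i$ and $h=100r\,e_{m,j_i}$. Then $\|\xi-x\|\le400r$.

The points $\xi\pm h$ belong to $U_i$, and $\chi_i$ vanishes at them. Hence $\widetilde F(\xi\pm h)=F(\xi\pm h)$. At $\xi$, we have $s_i=1$ and $u_i=0$, so $\widetilde F(\xi)=F(\xi)+ra_i$. Therefore

$$D_h\widetilde F(\xi)=D_hF(\xi)-2ra_i .$$

By (13) and the mean value theorem, $|D_hF(\xi)|\le200\gamma r\le r/2$. Assertion (ii) follows. □

## 4. A mapping with no point of linearization

We now drop assumption (5) and prove the main result.

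**THEOREM 4.1.** *Let $X$ be the space (4), with $\inf p_n=1$. Then there is a bounded $4$-Lipschitz mapping $F\colon X\to\mathbf R^2$ with the following property. For every $x\in X$, there are arbitrarily small $r>0$ and points $\xi,h\in X$ such that*

$$\|\xi-x\|\le400r,\qquad\|h\|=100r,\qquad|D_hF(\xi)|\ge r.\tag{18}$$

*Consequently, $\omega_F(x)\ge1/2000$ for all $x\in X$, and $F$ is nowhere $\varepsilon$-Fréchet differentiable if $\varepsilon<1/2000$.*

PROOF. Some subsequence of $\{q_n\}$, after renumbering, satisfies (5). The corresponding summands form the range of a projection of norm one. Composition with this projection preserves all the asserted properties, so we may assume (5).

*The sequence.* Let $F_0=0$ and $\theta_0=3/2$. The pair $(0,3/2)$ is admissible: take $P_n=0$ for $n\le4$ and $P_n=I$ for $n\ge5$. Hence $(F_0,\theta_0)\in\mathcal K(1,0)$.

Let $m_1,m_2,\dots$ be the sequence

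$$1;\quad1,2;\quad1,2,3;\quad\dots,$$

whose $j$th block is $1,\dots,j$. Note that $m_k\le k$. Let $\eta_k=\frac14-2^{-k-2}$. For $k=1,2,\dots$, apply Theorem 3.1 to $(F_{k-1},\theta_{k-1})$ with $N=k$, $m=m_k$, and $\tilde\eta=\eta_k$. We obtain pairs $(F_k,\theta_k)\in\mathcal K(k,\eta_k)$, and we choose the corresponding scales so that $r_{k+1}\le r_k/100$.

The mappings $F_k$ converge uniformly to a bounded $4$-Lipschitz mapping $F$, and

$$|F-F_k|\le2\sum_{i>k}r_i\le\frac{r_k}8.\tag{19}$$

*Every point is treated in every block.* Fix $x\in X$ and $j\ge1$. During one block, $\theta_k(x)$ does not decrease, and it grows by less than $\sum_n\delta_n=1/2$. Its value just before the $j$th block thus lies in $[3/2,\,1+j/2]$. This value belongs to $[m+\frac14,m+\frac54)$ for some $m\in\{1,\dots,j\}$.

Let $k$ be the step of the $j$th block with $m_k=m$. The earlier steps of this block add less than $1/2$, so

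$$m+\tfrac14\le\theta_{k-1}(x)\le m+\tfrac74 .$$

By Theorem 3.1(ii), there are $\xi$ and $h$ with $\|\xi-x\|\le400r_k$, $\|h\|=100r_k$, and $|D_hF_k(\xi)|\ge\frac32r_k$. By (19), $|D_hF(\xi)|\ge r_k$. Since $j$ is arbitrary, this proves (18).

*The estimate for $\omega_F$.* The points $\xi$ and $\xi\pm h$ in (18) lie in $B_{500r}(x)$. Second differences of an affine mapping vanish. Every affine mapping therefore differs from $F$ by at least $r/4$ at one of these three points, and $\omega_F(x)\ge1/2000$. □

**COROLLARY 4.1.** *There are two real-valued Lipschitz functions on a separable reflexive Banach space that have no common point of Fréchet differentiability.*

PROOF. Take the two components of $F$ in Theorem 4.1. □

Each of these functions is Fréchet differentiable on a dense set, by [12]. Yet their two sets of nondifferentiability cover the space. On this space, therefore, no proper ideal of "negligible" sets can make every real-valued Lipschitz function Fréchet differentiable almost everywhere.

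**COROLLARY 4.2.** *Let $X$ be the space (4), and let $l\ge2$. The following assertions are equivalent:*

(i) *For every $\varepsilon>0$, every Lipschitz mapping from $X$ to $\mathbf R^l$ has a point of $\varepsilon$-Fréchet differentiability.*

(ii) $\inf p_n>1$.

PROOF. Theorem 4.1 shows that (i) implies (ii). If (ii) holds, the summands in (4) have a common modulus of convexity. Then $X$ is uniformly convex, hence superreflexive, and (i) is the theorem of [8] quoted in §1. □

## 5. Applications: Lipschitz constraint systems

We first make precise the role of points of linearization in the stability of (1). The next proposition combines two known arguments. The first is the observation of Bates et al. [3] that good approximate derivatives of Lipschitz quotient mappings are surjective. The second is the use of Brouwer's theorem in [1].

Let $X$ be any Banach space, and let $F\colon X\to\mathbf R^l$ be $K$-Lipschitz and metrically regular at $\bar x$ with respect to $Q$ in a direction $\bar y$. Let $c$ and $\delta$ be as in (2). Choose open neighborhoods $U$ of $\bar x$, $O$ of $0$, and $V$ of $F(\bar x)$ on which this property holds, with $V-F(U)\subset O$. Set

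$$\nu=\frac{\delta}{2c(|\bar y|+\delta)},\qquad\varepsilon=\frac{\nu}{8l}.$$

**PROPOSITION 5.1.** *Under these assumptions, let $X_0$ be a dense subspace of $X$, and let $F$ be $\varepsilon$-Fréchet differentiable at $x\in U$. Let $q\in V$ belong to the relative interior of $Q$, and set $y^0=q-F(x)$. Then, for every $\rho>0$, system (1) has a solution in $X_0\cap B_\rho(x)$ for all $y$ sufficiently close to $y^0$.*

PROOF. Let $A$ satisfy (3). Let $Y_0$ be the orthogonal complement of $\operatorname{span}(Q-q)$, and let $\pi$ be the orthogonal projection onto $Y_0$.

Given a unit vector $\mu\in Y_0$, choose $v=\bar y\pm\delta\mu$ so that $|\langle\mu,v\rangle|\ge\delta$. For small $t>0$, apply (2) with $y=y^0-tv$. We obtain $x_t$ such that

$$\|x_t-x\|\le2ct(|\bar y|+\delta),\qquad\langle\mu,F(x_t)-F(x)\rangle=t\langle\mu,v\rangle .$$

By (3), it follows that $\|A^*\mu\|\ge\nu-\varepsilon\ge\nu/2$.

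The convex set $\pi A(X_0\cap B_1(0))$ therefore contains the ball of radius $\nu/4$ about $0$ in $Y_0$. Lifting an orthonormal basis, we obtain a linear operator $G\colon Y_0\to X_0$ with $\pi AG=I$ and $\|G\|\le4l/\nu$. In particular, $\varepsilon\|G\|\le1/2$.

Fix a small $s>0$, and choose $x^0\in X_0$ with $(1+K)\|x^0-x\|\le s/4$. If $|y-y^0|\le s/4$, then (3) shows that the continuous mapping

$$z\mapsto z-\pi\bigl(F(x^0+Gz)+y-q\bigr)$$

sends the ball $\{z\in Y_0\mid|z|\le s\}$ into itself. By Brouwer's theorem, it has a fixed point $z$. The point $F(x^0+Gz)+y$ then lies in the affine hull of $Q$, within $O(s)$ of $q$. For small $s$, it belongs to $Q$, and $x^0+Gz\in X_0\cap B_\rho(x)$. □

**COROLLARY 5.1.** *With $F$, $U$, and $V$ as above, suppose that $X$ is asymptotically uniformly smooth, and let $X_0$ be a dense subspace of $X$. Then system (1) is solvable in $X_0\cap U$ for all $y$ in an open set whose closure contains $(Q\cap V)-F(U)$.*

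PROOF. By [7], every Lipschitz mapping from a domain in such a space to $\mathbf R^l$ has points of $\varepsilon$-Fréchet differentiability. These points are thus dense in $U$. The relative interior of $Q$ is dense in $Q$, so it remains to apply Proposition 5.1. □

One might hope that metric regularity itself forces some solution to be a point of linearization. Our last result shows that it does not, even for two equations on a reflexive space, and even if arbitrary convex sets are allowed as approximations of the solution set.

**THEOREM 5.1.** *There are a separable reflexive Banach space $Z$ and a Lipschitz mapping $\Psi\colon Z\to\mathbf R^2$ with the following properties:*

(i) *For all $z\in Z$ and $y\in\mathbf R^2$,*

$$\operatorname{dist}(z,\Psi^{-1}(y))\le|\Psi(z)-y| .$$

*In particular, $\Psi$ is metrically regular with respect to $\{0\}$, in every direction, at every point of $\Delta=\Psi^{-1}(0)$.*

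(ii) *For every $\bar z\in\Delta$, there are arbitrarily small $\rho>0$ such that every nonempty convex set $\Omega\subset Z$ satisfies*

$$\sup_{z\in B_\rho(\bar z)}\bigl|\operatorname{dist}(z,\Delta)-\operatorname{dist}(z,\Omega)\bigr|\ge\frac{\rho}{40000}.\tag{20}$$

PROOF. Take $X$ and $F$ from Theorem 4.1. Let $Z=X\times\mathbf R^2$ with the norm $\|(x,v)\|=\|x\|+|v|$, and let $\Psi(x,v)=F(x)-v$. This mapping is $4$-Lipschitz, and (i) follows by adjusting $v$.

Let $\bar z=(x,F(x))$. Take $r$, $\xi$, and $h$ from (18), and set $\rho=2500r$. The points $z^\pm=(\xi\pm h,F(\xi\pm h))$ belong to $\Delta\cap B_\rho(\bar z)$. Their midpoint $z$ satisfies

$$|\Psi(z)|=\tfrac12|D_hF(\xi)|\ge r/2,$$

so $\operatorname{dist}(z,\Delta)\ge r/8$.

Let $d$ be the left-hand side of (20). Then $\operatorname{dist}(z^\pm,\Omega)\le d$. By convexity, $\operatorname{dist}(z,\Omega)\le d$, and hence $\operatorname{dist}(z,\Delta)\le2d$. Thus $d\ge r/16=\rho/40000$. □

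The mapping $F$ is Gâteaux differentiable on a dense set, as is every Lipschitz mapping from a separable Banach space to $\mathbf R^l$ (Benyamini and Lindenstrauss [4, Chapter 6]). At the corresponding points of $\Delta$, each solution $h$ of the linearized equations still generates a feasible arc $\bar z+th+o(t)$. Theorem 5.1 shows that this direction-by-direction description is not uniform at any feasible point.

## References

[1] Arutyunov, A. V., A. F. Izmailov. 2006. Directional stability theorem and directional metric regularity. *Math. Oper. Res.* **31** 526–543.

[2] Arutyunov, A. V., E. R. Avakov, A. F. Izmailov. 2007. Directional regularity and metric regularity. *SIAM J. Optim.* **18** 810–833.

[3] Bates, S., W. B. Johnson, J. Lindenstrauss, D. Preiss, G. Schechtman. 1999. Affine approximation of Lipschitz functions and nonlinear quotients. *Geom. Funct. Anal.* **9** 1092–1127.

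[4] Benyamini, Y., J. Lindenstrauss. 2000. *Geometric Nonlinear Functional Analysis*, Vol. 1. American Mathematical Society, Providence, RI.

[5] Cibulka, R. 2023. On almost regular mappings. arXiv:2307.07274.

[6] Ioffe, A. D. 2010. On regularity concepts in variational analysis. *J. Fixed Point Theory Appl.* **8** 339–363.

[7] Johnson, W. B., J. Lindenstrauss, D. Preiss, G. Schechtman. 2002. Almost Fréchet differentiability of Lipschitz mappings between infinite-dimensional Banach spaces. *Proc. London Math. Soc.* (3) **84** 711–746.

[8] Lindenstrauss, J., D. Preiss. 1996. Almost Fréchet differentiability of finitely many Lipschitz functions. *Mathematika* **43** 393–412.

[9] Lindenstrauss, J., D. Preiss. 2003. On Fréchet differentiability of Lipschitz maps between Banach spaces. *Ann. of Math.* **157** 257–288.

[10] Lindenstrauss, J., D. Preiss, J. Tišer. 2012. *Fréchet Differentiability of Lipschitz Functions and Porous Sets in Banach Spaces*. Annals of Mathematics Studies 179, Princeton University Press, Princeton, NJ.

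[11] Mordukhovich, B. S. 2006. *Variational Analysis and Generalized Differentiation I: Basic Theory*. Springer, Berlin.

[12] Preiss, D. 1990. Differentiability of Lipschitz functions on Banach spaces. *J. Funct. Anal.* **91** 312–345.

[13] Preiss, D., J. Tišer. 1995. Two unexpected examples concerning differentiability of Lipschitz functions on Banach spaces. *Geometric Aspects of Functional Analysis*. Oper. Theory Adv. Appl. 77, Birkhäuser, Basel, 219–238.
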